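# Trainability Is Not Width-Robust in Mean-Field Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaintrob and Hänni showed that a fixed-depth Bayesian network at the mean-field scaling learns the same Boolean-cube targets at infinite width as at polynomial width. Their learner is a Gibbs posterior, which at each finite width is the long-time limit of Langevin training. We show that their equivalence does not extend to the training process, even when running time is unrestricted. What training can begin to learn is governed by the *phase correlation*
$$\Gamma_k(y)=\max_{\deg p\le k}\big|\mathbb E\,y\,e^{ip}\big|,$$
where $p$ ranges over real polynomials.

Fix any depth $L\ge3$ and allow polynomial inverse temperature. We prove that infinite-width training on the population loss beats the zero predictor by an inverse polynomial, in some finite time, if and only if $\Gamma_k(y)\ge1/\mathrm{poly}(d)$ for some constant $k$. Equivalently, $y$ must correlate with a polynomial threshold function of constant degree. When these correlations are negligible, the time needed is exponential in the width. For example, training learns the generalized inner product at polynomial width, but never learns it even weakly at infinite width.

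The obstruction is a lower bound on reduced entropy near the trivial loss. For such targets, lowering the loss by $\delta$ costs at least $\delta^{2/3}$ nats per neuron, up to a logarithm. The prior therefore lies in a free-energy well at every polynomial inverse temperature.

## 1 Introduction

Vaintrob and Hänni [VH26] measure the complexity of a target $y$ on $\{\pm1\}^d$ by its reduced entropy
$$s_\infty(y,\varepsilon)=\limsup_N s_N(y,\varepsilon),\qquad s_N(y,\varepsilon)=-\tfrac1N\log\pi_N^0(\mathcal L\le\varepsilon),$$
where $\pi^0_N$ is the Gaussian prior at width $N$. They prove that this quantity is polynomial exactly when a polynomial-size network approximates $y$. In that case the Gibbs posterior learns $y$ at both polynomial and infinite width.

They leave aside whether training finds the posterior. One does not expect an efficient algorithm, since the class includes small threshold circuits. But the question remains meaningful with no bound on running time, and then computational hardness is no obstacle.

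**Which limit first?** Langevin training is gradient flow with weight decay and noise. Sending time to infinity and then width to infinity gives the learner of [VH26]. The opposite order describes training an infinitely wide network for as long as one likes. With one hidden layer the free energy is convex in the law of a neuron, and under standard hypotheses the two orders agree [MMN18, Chi22, NWS22]. We study two or more hidden layers.

**Main result: trainability is not width-robust.** Infinite-width training makes inverse-polynomial progress exactly on the targets that correlate with a constant-degree polynomial threshold function (Theorem 3.1). This criterion depends on neither the depth nor the activation. Parities satisfy it. The generalized inner product does not, although it has a polynomial-size network of depth three. On that target, training at inverse temperature $\beta$ stays at trivial loss for time $\exp(cN/(\beta^2\log\beta))$ (Corollary 3.4).

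**Relation to prior work.** Width-independent functional inequalities are known for mean-field models with convex energy [Wan24, CNZ24], and recently for deep classifiers at the kernel scaling [TJB26]. We show that at the mean-field scaling the Poincaré constant of a deep network can be exponential in $N$.

Free-energy wells are an established route to slow mixing [BGJ20, BMNW22]. First-order transitions in Bayesian networks appear in [RSR24], and the prior cost of aligning with a target is estimated by scaling arguments in [RDR25]. Weight decay makes the origin a local minimum of a linear network with at least two hidden layers [ZLM22]. Our setting differs from that one because untrained random layers already transmit signal. Whether a well survives at low temperature then depends on the target, and we determine the dependence.

Closest in spirit is [MYSS21], where polynomial-time gradient descent is shown to require weak approximability by shallow networks. Our lower bound covers every width-independent running time and has a matching converse. The correlation bound for the generalized inner product is from [BNS92]; it was applied to threshold circuits in [HG91].

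**The engine: the price of a second nonlinearity.** A heuristic count, ignoring polynomial factors in $d$, explains the exponent. A budget of $\kappa$ nats per neuron lets a fraction $\kappa$ of a layer specialize. These neurons can read a bounded-degree polynomial from the untrained layer below, and they create a feature of amplitude $\sqrt\kappa$. The readout contributes another factor $\sqrt\kappa$. The gain is thus linear in $\kappa$, and a large $\beta$ pays for it.

A neuron that responds nonlinearly to the *new* feature needs weights of size $\kappa^{-1/2}$. Only a fraction $\kappa^2$ can afford this, so the gain drops to $\kappa^{3/2}$. That does not cover the cost when $\kappa\ll\beta^{-2}$. Our main estimate shows that, up to a logarithm, no other use of the budget does better at any fixed depth. It combines the active/lazy split of [VH26] with Gaussian integration by parts.

**Assumptions and scope.** The model is that of [VH26], with a smooth activation such as $\tanh$. The lower bound allows cooling schedules. It also allows finite samples, provided the sample size exceeds a fixed polynomial in $d$ and $\beta$. The converse is proved for the population loss and concerns weak learning.

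## 2 Setup

### 2.1 Model and prior

Let $\mu$ be uniform on $\{\pm1\}^d$. Write $\bar x=x/\sqrt d$, $\rho(x,x')=\bar x\cdot\bar x'$ and $x^S=\prod_{i\in S}x_i$. To absorb biases, put $h^+=(h,1)$. The network is
$$h_0(x)=\bar x,\qquad h_\ell(x)=\tfrac1{\sqrt N}\big(\phi(w^\ell_i\cdot h^+_{\ell-1}(x))\big)_{i\le N}\quad(1\le\ell<L),\qquad f_\theta=\tfrac1{\sqrt N}\,\alpha\cdot h_{L-1}.$$
Under $\pi_N^0$ all coordinates of $\theta=(w,\alpha)$ are independent standard Gaussians. The activation is smooth and nonconstant, with $|\phi|\le1$ and with $\phi',\phi''$ bounded.

Unless stated otherwise, $c,C>0$ depend only on $\phi$ and $L$, and $d$ is sufficiently large. We write $\gamma$ for standard Gaussian measure in any dimension and $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm. If $Y$ is a nonnegative quadratic form in a standard Gaussian vector and $\mathbb EY\le a$, then diagonalization and Jensen's inequality give
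$$\mathbb E e^{Y/(4a)}\le\sqrt2.\tag{1}$$

We will need a quantitative form of a classical integral representation [IM88].

**Lemma 2.1 (Phases from neurons).** *Let $\psi$ be bounded, continuous and nonconstant. For every $R\ge1$ there is a complex measure $\mathfrak m$ on $\{|a|\le C_\psi,\ |b|\le C_\psi R\}$, of total variation at most $C_\psi R$, such that*
$$\Big|e^{it}-\int\psi(at+b)\,d\mathfrak m(a,b)\Big|\le C_\psi/R\qquad(|t|\le R).$$

*Proof.* Since $\psi$ is not a polynomial, its Fourier transform is not supported at $0$. Choose $q\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\psi\hat q=1$, where $\hat q(v)=\int q(u)e^{-iuv}du$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $P=2R\max_{u\in\operatorname{supp}q}|u|^{-1}$. Substituting $v=t/u+b$ gives
$$\iint\psi(t/u+b)\,q(u)e^{-iub}\chi(b/P)\,db\,du=e^{it}\int\psi(v)J(v)\,dv,$$
where $J(v)=\int q(u)\chi\big((v-t/u)/P\big)e^{-iuv}du$. For $|v|\le P/2$ we have $J(v)=\hat q(v)$. Two integrations by parts bound both $|J(v)|$ and $|\hat q(v)|$ by $C_\psi/v^2$. Hence $|\int\psi J-1|\le C_\psi/R$. ∎

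### 2.2 Learning target and Langevin training

The target is $y:\{\pm1\}^d\to[-1,1]$. For a probability measure $\lambda$ on the cube, put $\mathcal L_\lambda(\theta)=\|f_\theta-y\|_\lambda^2$, the squared $L^2(\lambda)$ error. Define $\Gamma_k(y;\lambda)$ as in the abstract, with the expectation taken under $\lambda$. We omit $\lambda$ when it equals $\mu$. Since $x^S=\pm1$, the coefficients of $p$ may always be taken in $[0,2\pi]$.

Conditioning on the hidden weights and applying (1) gives
$$\pi_N^0\big(\|f_\theta\|_\lambda^2>t\big)\le2e^{-Nt/4}.\tag{2}$$

Training is the diffusion
$$d\theta_t=-\theta_t\,dt-N\beta\,\nabla\mathcal L_\lambda(\theta_t)\,dt+\sqrt2\,dW_t,\qquad\theta_0\sim\pi_N^0.\tag{3}$$
It does not explode: the drift of $\alpha$ grows linearly in $\alpha$, and the loss gradient of each hidden layer is bounded by a polynomial in the later layers. It is reversible for the Gibbs posterior $\pi\propto e^{-N\beta\mathcal L_\lambda}\pi^0_N$, and for fixed $N$ its law converges to $\pi$ in total variation. See [BGL14] for the standard diffusion facts we use. The *advantage* over the zero predictor is
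$$\mathrm{adv}_N(t)=\|y\|^2-\mathbb E\,\mathcal L(\theta_t).$$

## 3 Main results

**Theorem 3.1 (Weak trainability at infinite width).** *Fix $L\ge3$ and a family of targets $(y_d)$, and train on the population loss. The following are equivalent.*

*(i) There is a constant $a$ such that, for all large $d$, some $\beta\le d^a$ and some finite $T$ satisfy*
$$\limsup_{N\to\infty}\ \sup_{t\le T}\ \mathrm{adv}_N(t)\ge d^{-a}.$$

*(ii) There is a constant $k$ such that $\Gamma_k(y_d)\ge d^{-k}$ for all large $d$.*

*(iii) There are polynomials $p_d$ of bounded degree such that $|\langle y_d,\operatorname{sign}p_d\rangle|\ge1/\mathrm{poly}(d)$ for all large $d$.*

**The two quantitative bounds.** The equivalence comes from the following statements about a single target. A *cooling schedule* replaces $\beta$ in (3) by a nonnegative, nondecreasing step function of time with finitely many steps. Constant schedules are included.

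**Theorem 3.2 (Barrier and trapping).** *There are $C_0\ge1$ and $c_0>0$, depending only on $\phi$ and $L$, with the following property. Let $A\ge1$ be an integer with $k:=24A\le\sqrt d$, and suppose $\Gamma_k(y)\le d^{-k}$. Let $\lambda$ be either $\mu$ or the empirical measure of $n\ge d^k$ independent uniform inputs. In the second case, exclude a set of samples of probability at most $1/d$. Then for all $N\ge d^k$ and $d^{-A}\le\kappa\le1/e$:*

*(a) (barrier) With $\tau=C_0\,\kappa^{3/2}\sqrt{\log(1/\kappa)}$,*
$$\pi_N^0\big(|\langle f_\theta,y\rangle_\lambda|\ge\tau\big)\le e^{-N\kappa}.$$
*In particular, $s_N(y,\|y\|^2-2\tau)\ge\kappa$.*

*(b) (trapping) Suppose $1\le B\le c_0/\sqrt{\kappa\log(1/\kappa)}$. Under any cooling schedule bounded by $B$, with probability at least $1-e^{-\sqrt N}$,*
$$\mathcal L(\theta_t)\ge\|y\|^2-\kappa\qquad\text{for all }t\le e^{N\kappa/4}.$$

**Theorem 3.3 (Escape).** *Fix $L\ge3$ and $k\ge1$. There is a constant $A$ such that the following holds for large $d$. If $\Gamma_k(y)\ge d^{-k}$ and $\beta\ge d^A$, then for all sufficiently large $N$, population training satisfies*
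$$\mathrm{adv}_N(t)\ge d^{-A}/\beta$$
*at all times outside a set of Lebesgue measure at most $e^{C\beta^2}$.*

For the example, let $r=\lfloor\frac14\log_2d\rfloor$. Arrange the bits $(1-x_i)/2$ in an array $(u_{ij})$ with $\lfloor d/r\rfloor$ rows and $r$ columns, ignoring any that remain. The *generalized inner product* is
$$\mathrm{GIP}(x)=(-1)^{\sum_i\prod_ju_{ij}}.$$

**Corollary 3.4 (The limits do not commute).** *Fix $L\ge3$ and $0<\varepsilon<1/2$, and let $y=\mathrm{GIP}$. Then $s_\infty(y,\varepsilon)\le\mathrm{poly}(d)$. There are polynomially bounded $N_0,\beta_0$ such that population training at any $\beta\in[\beta_0,d^{c\log d}]$ behaves as follows.*

*(a) For $N=N_0$ and for all sufficiently large $N$,*
$$\lim_{t\to\infty}\mathbb P(\mathcal L(\theta_t)\le\varepsilon)\ge1-e^{-N}.$$

*(b) For every $N\ge\beta^{100}$, with probability at least $1-e^{-\sqrt N}$,*
$$\mathcal L(\theta_t)\ge1-\beta^{-2}\qquad\text{for all }t\le\exp\Big(\frac{cN}{\beta^2\log\beta}\Big).$$

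*(c) For all sufficiently large $N$, the Poincaré constant of $\pi$ is at least $\exp(cN/(\beta^2\log\beta))$.*

## 4 The lazy limit and its neighborhood

### 4.1 The infinite-width prior

A map $u$ from the cube to a Hilbert space has kernel $K_u(x,x')=u(x)\cdot u(x')$. Call $u$ *zonal* if $K_u=\sum_{j\ge0}c_j\rho^j$ with all $c_j\ge0$. In that case $|u|^2=\sum_jc_j$ is constant.

Write $\Phi h$ for the $L^2(\gamma)$-valued map $x\mapsto\phi(w\cdot h^+(x))$. Its values span a finite-dimensional space, so $\Phi$ can be iterated. The *lazy features* are $g_0=h_0$ and $g_\ell=\Phi g_{\ell-1}$. The next lemma is the usual dual-activation calculation [DFS16].

**Lemma 4.1.** *If $g$ is zonal and $\psi$ is bounded, then $x\mapsto\psi(w\cdot g^+(x))\in L^2(\gamma)$ is zonal. Each $g_\ell$ is zonal, with coefficients independent of $d$. For $\ell\ge1$ all these coefficients are positive.*

*Proof.* The new kernel is $\sum_na_n^2\big((1+K_g)/|g^+|^2\big)^n$, where the $a_n$ are the normalized Hermite coefficients of $t\mapsto\psi(|g^+|t)$. For $\psi=\phi$, infinitely many $a_n$ are nonzero. Inductively $1+K_{g_\ell}$ has positive constant and linear coefficients, so every power of $\rho$ occurs at the next layer. ∎

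### 4.2 A first consequence of small entropy

Let $\operatorname{dist}(h,g)$ be the minimum of $\|h'-g'\|_\lambda$ over maps into a common Euclidean space with $K_{h'}=K_h$ and $K_{g'}=K_g$ on $\operatorname{supp}\lambda$. This is the Bures metric on kernels [BJL19]. Suppose $\lambda$ has at most $m$ atoms, and regard kernels as operators on $L^2(\lambda)$. The Powers–Størmer inequality [PS70] gives
$$\operatorname{dist}(h,g)^2\le\|K_h^{1/2}-K_g^{1/2}\|_{\rm HS}^2\le\|K_h-K_g\|_{\rm tr}\le\sqrt m\,\|K_h-K_g\|_{\rm HS}.\tag{4}$$
The law of the field $w\cdot h^+$ depends only on $K_h$. We may therefore always place $h$ and $g$ in a common space where the minimum is attained.

**Lemma 4.2.** *Suppose $\lambda$ has at most $m$ atoms and $N\ge m/\kappa^2$. Under the prior, conditionally on the first $\ell$ layers,*
$$\operatorname{dist}(h_{\ell+1},g_{\ell+1})\le C\big(\operatorname{dist}(h_\ell,g_\ell)+\sqrt\kappa\big)$$
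*except with probability $e^{-2N\kappa}$.*

*Proof.* Since $\phi$ is Lipschitz, $\operatorname{dist}(\Phi h_\ell,\Phi g_\ell)\le C\operatorname{dist}(h_\ell,g_\ell)$. It remains to bound $Z=\operatorname{dist}(h_{\ell+1},\Phi h_\ell)$.

The kernel of $h_{\ell+1}$ is an average of $N$ independent kernels, each bounded by $1$ and with mean $K_{\Phi h_\ell}$. By (4), $\mathbb EZ^2\le\sqrt{m/N}\le\kappa$. Also $Z$ is a $C/\sqrt N$-Lipschitz function of the weights of layer $\ell+1$. Gaussian concentration finishes the proof. ∎

### 4.3 Splitting by degree

Fix $\ell$ and an even $M\ge2$, and write $1+K_{g_\ell}=\sum_jc_j\rho^j$. In law,
$$w\cdot g_\ell^+=p+v,$$
where $p$ and $v$ are independent centered Gaussian fields with covariances $\sum_{j<M}c_j\rho^j$ and $\Sigma=\sum_{j\ge M}c_j\rho^j$. They play the roles of the active and lazy parts in [VH26].

Expanding the powers of $\rho$ shows that $p=\sum_{|S|<M}\xi_Sx^S$, with independent Gaussian coefficients satisfying
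$$c_{|S|}d^{-|S|}\le\operatorname{Var}\xi_S\le2.\tag{5}$$
The field $v$ has a constant variance $\sigma^2$ that does not depend on $d$, and $|\Sigma|\le2\rho^M$.

Put $\tilde\psi(t)=\mathbb E\psi(t+\sigma Z)$ with $Z$ standard normal. For jointly Gaussian $U,V$, Gaussian interpolation gives $|\operatorname{Cov}(a(U),b(V))|\le\|a'\|_\infty\|b'\|_\infty|\operatorname{Cov}(U,V)|$. Expanding the square therefore shows that, for every fixed $p$ and every vector-valued $u$ with $|u|\le1$,
$$\mathbb E_v\Big|\mathbb E_\lambda\big[u\,(\psi(p+v)-\tilde\psi(p))\big]\Big|^2\le2\|\psi'\|_\infty^2\,\mathbb E_{\lambda\otimes\lambda}\rho^M.\tag{6}$$
For the uniform measure, Khintchine's inequality gives
$$\mathbb E_{\mu\otimes\mu}\rho^M\le(M/d)^{M/2}.\tag{7}$$

## 5 The entropy barrier

In this section $\kappa\le1/e$ and $\Lambda=\log(1/\kappa)$. No constant depends on $M$. Call $\lambda$ *flat* if
$$\Gamma_M(y;\lambda)\le\kappa/d\qquad\text{and}\qquad\mathbb E_{\lambda\otimes\lambda}\rho^M\le\kappa^2.$$

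### 5.1 The one-neuron lemma

We measure the correlation of a Hilbert-valued map $u$ with the target by the seminorm
$$[u]=\sup_{j\ge0}\,[u]_j,\qquad [u]_j^2=\big|\mathbb E_\lambda[y\,\bar x^{\otimes j}\otimes u]\big|^2=\mathbb E_{\lambda\otimes\lambda}\big[y(x)y(x')\rho^jK_u\big].$$
It depends only on $K_u$, and it satisfies
$$[u]\le\mathbb E_\lambda|u|,\qquad[g\otimes u]\le|g|\,[u]\quad\text{for zonal }g.\tag{8}$$
The second inequality holds because $[g\otimes u]_j^2=\sum_ic_i[u]_{i+j}^2$.

Suppose $\lambda$ is flat. Then $[u]_j\le\kappa$ whenever $|u|\le1$ and $j\ge M$. For scalar $u$, each of the $d^j$ coordinates of $\bar x^{\otimes j}$ is $d^{-j/2}$ times a character, so
$$[u]\le\max_S|\mathbb E_\lambda[y\,x^Su]|.\tag{9}$$
Every character is a phase of degree one. Hence $[1]\le\kappa$, and $[g]\le|g|\kappa$ for every zonal $g$.

**Lemma 5.1 (One neuron).** *Let $\lambda$ be flat and $g=g_\ell$. Suppose $|h|\le1$ and*
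$$\operatorname{dist}(h,g)^2\le b\kappa,\qquad[h]+\big[|h|^2\big]\le b\kappa\sqrt\Lambda.\tag{10}$$
*For $\psi\in\{\phi,\phi^2\}$ and $j\ge0$, put $F(w)=\big|\mathbb E_\lambda[y\,\bar x^{\otimes j}\psi(w\cdot h^+)]\big|$. Then, with $C$ depending also on $b$,*
$$\mathbb E_\gamma F^2\le C\kappa^2\Lambda,\qquad\|F\|_{\rm sg}\le C\sqrt\kappa.$$

*Proof.* Realize the distance, and put $e=h^+-g^+$. Then $\mathbb E_\lambda|e|^2\le b\kappa$ and $[e]\le[h]+[g]\le C\kappa\sqrt\Lambda$. The identity $2g^+\cdot e=|h|^2-|g|^2-|e|^2$ also gives $[g^+\cdot e]\le C\kappa\sqrt\Lambda$.

*Second moment.* Regard the terms of
$$\psi(w\cdot h^+)=\psi(w\cdot g^+)+\psi'(w\cdot g^+)\,(w\cdot e)+O\big((w\cdot e)^2\big)$$
as $L^2(\gamma)$-valued maps of $x$. The seminorm of the left side bounds $(\mathbb EF^2)^{1/2}$. The first term on the right is zonal and contributes $C\kappa$. By (8), the remainder contributes $C\,\mathbb E_\lambda|e|^2\le C\kappa$.

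The middle term is $w\cdot V$ for the vector field $V=\psi'(w\cdot g^+)e$. Write it as $\delta V+\operatorname{div}V$, where $\delta V=w\cdot V-\operatorname{div}V$. Gaussian integration by parts gives
$$\mathbb E(\delta U)^2\le\mathbb E|U|^2+\mathbb E\|DU\|_{\rm HS}^2$$
for every bounded $C^1$ field $U$ with bounded derivative [Nua06, Prop. 1.3.1]. Apply this to the field $\mathbb E_\lambda[y\,(\bar x^{\otimes j})_I V]$ for each coordinate $I$, and sum over $I$. With Lemma 4.1 and (8), this yields
$$[\delta V]\le[\psi'(w\cdot g^+)\otimes e]+[\psi''(w\cdot g^+)\otimes g^+\otimes e]\le C[e].$$
Finally $\operatorname{div}V=\psi''(w\cdot g^+)\,(g^+\cdot e)$, so $[\operatorname{div}V]\le C[g^+\cdot e]$. This proves the first bound.

*Tails.* Replacing $h$ by $g$ changes $F$ by at most $C\|w\cdot e\|_\lambda$. By (1), this has sub-Gaussian norm at most $C\sqrt\kappa$. After the replacement, split the field as in §4.3 and bound $F$ by $F_1+F_2$, where
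$$F_1=\big|\mathbb E_\lambda[y\,\bar x^{\otimes j}\tilde\psi(p)]\big|,\qquad F_2=\big|\mathbb E_\lambda[y\,\bar x^{\otimes j}(\psi(p+v)-\tilde\psi(p))]\big|.$$

Let $R=1+\|p\|_\infty$. Multiply $\tilde\psi$ by a piecewise linear cutoff that equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$. The product has $H^1$ norm at most $CR$, so its Fourier transform has $L^1$ norm at most $CR$. Each $x^Se^{i\omega p}$ is a phase of degree at most $M$. Thus (9) and flatness give $F_1\le CR\kappa/d$. Since $\|p\|_\infty$ is the largest absolute value of $2^d$ Gaussians of variance at most $2$, we have $\|R\|_{\rm sg}\le C\sqrt d$. Therefore $\|F_1\|_{\rm sg}\le C\kappa$.

Given $p$, inequality (6) shows $\mathbb E_vF_2^2\le C\kappa^2$. Write $v=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian in $L^2(\lambda)$. As a function of $\xi$, $F_2$ has Lipschitz constant at most
$$C\|\Sigma\|_{\rm op}^{1/2}\le C\|\Sigma\|_{\rm HS}^{1/2}\le C\big(\mathbb E_{\lambda\otimes\lambda}\rho^{2M}\big)^{1/4}\le C\sqrt\kappa.$$
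Gaussian concentration gives $\|F_2\|_{\rm sg}\le C\sqrt\kappa$. ∎

### 5.2 The induction and the barrier theorem

**Proposition 5.2.** *Suppose $\lambda$ is flat, has at most $m$ atoms, and $N\ge m/\kappa^2$. Then*
$$\pi_N^0\big(|\mathbb E_\lambda[y\,h_{L-1}]|>C\kappa\sqrt\Lambda\big)\le L(2M+1)e^{-2N\kappa}.$$

*Proof.* We show by induction that $h_\ell$ satisfies (10) with a constant $b=b_\ell$. For $\ell=0$ this holds with $b=2$. Condition on a value $h_\ell=h$ satisfying (10). Lemma 4.2 propagates the distance bound.

Let $F$ be as in Lemma 5.1. Put $Y=F^2/(C_1\kappa)$, with $C_1$ chosen so that $\mathbb Ee^Y\le2$. We also have $\mathbb EY\le C\kappa\Lambda$. Take $a=1/(4\Lambda)$. On $\{Y\le4\Lambda\}$ we have $e^{aY}\le3$, and on its complement $Ye^{aY}\le Ce^{Y/2}\le C\kappa^2e^Y$. Hence
$$\log\mathbb Ee^{aY}\le a\,\mathbb E[Ye^{aY}]\le Ca\kappa\Lambda.$$
The rows $w_i$ of the next layer are independent, so Chernoff's bound gives $\frac1N\sum_iY(w_i)\le(C+8)\kappa\Lambda$ except with probability $e^{-2N\kappa}$. On that event,
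$$\tfrac1N\sum_iF(w_i)^2\le C\kappa^2\Lambda.$$

For $\psi=\phi$ the left side equals $[h_{\ell+1}]_j^2$. For $\psi=\phi^2$ it is at least $\big[|h_{\ell+1}|^2\big]_j^2$. Take a union bound over both choices of $\psi$ and all $j<M$. The terms with $j\ge M$ are at most $\kappa$ by flatness. This closes the induction, and the proposition is the resulting bound on $[h_{L-1}]_0$. ∎

*Proof of Theorem 3.2(a).* Set $M=16A$ and $m=d^{21A}$.

*A random sample is flat.* Let $\lambda'$ be the empirical measure of $m$ independent uniform inputs. By (7) and $M\le\sqrt d$, the mean of $\mathbb E_{\lambda'\otimes\lambda'}\rho^M$ is at most $1/m+d^{-4A}$. It therefore exceeds $d^{-2A}$ with probability at most $2/d^2$.

Put $\delta=d^{-A-1}$. There are at most $d^M$ monomials of degree at most $M$. Rounding coefficients gives a $\delta/4$-net of the phases, in the supremum norm, of size $\exp(Cd^{M+1/2}\log d)$. Since $m\delta^2\ge d^{M+1}$, Hoeffding's inequality and a union bound give
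$$\Gamma_M(y;\lambda')\le\Gamma_M(y)+\delta/2\le\delta$$
except with probability $1/d^2$. So with probability at least $1-3/d^2$, the measure $\lambda'$ is flat for every $\kappa\ge d^{-A}$.

*Transfer to $\lambda$.* If $\lambda=\mu$, draw $\lambda'$ afresh. If $\lambda$ is empirical, form $\lambda'$ from a uniformly random set of $m$ of the $n$ sample indices. By Markov's inequality, outside a set of samples of probability $12/d^2\le1/d$, this $\lambda'$ is flat with conditional probability at least $3/4$.

In both cases, for each fixed $\theta$, the vector $\mathbb E_{\lambda'}[y\,h_{L-1}]$ estimates $\mathbb E_\lambda[y\,h_{L-1}]$ with mean squared error at most $1/m$. So with probability at least $1/2$, the measure $\lambda'$ is flat and the error is at most $2/\sqrt m\le\kappa$. Fubini's theorem and Proposition 5.2 give
$$\pi_N^0\big(|\mathbb E_\lambda[y\,h_{L-1}]|>C\kappa\sqrt\Lambda\big)\le2L(2M+1)e^{-2N\kappa}.$$

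*Readout.* Given the hidden weights, $\langle f_\theta,y\rangle_\lambda$ is a centered Gaussian with variance $|\mathbb E_\lambda[y\,h_{L-1}]|^2/N$. Its absolute value exceeds $2\sqrt\kappa\,|\mathbb E_\lambda[y\,h_{L-1}]|$ with probability at most $2e^{-2N\kappa}$. Since $N\kappa\ge d$, the two failure probabilities sum to at most $e^{-N\kappa}$.

The bound on $s_N$ follows from $\mathcal L\ge\|y\|^2-2\langle f_\theta,y\rangle$. ∎

## 6 Trainability

### 6.1 The barrier traps the dynamics

We handle cooling by a rejection version of the weights used in annealed importance sampling [Nea01].

*Proof of Theorem 3.2(b).* Take $c_0=1/(56C_0)$, so that $7B\tau\le\kappa/8$ and $4\tau\le\kappa$. Put
$$m_1=\langle f_\theta,y\rangle_\lambda,\qquad m_2=\langle f_\theta,y\rangle_\mu,\qquad H=\mathcal L_\lambda-\|y\|_\lambda^2=\|f_\theta\|_\lambda^2-2m_1.$$
By part (a), the set $E=\{\max(m_1,m_2)\ge\tau\}$ has prior mass at most $2e^{-N\kappa}$.

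*A dominating measure.* The finite measure $\mathsf M_\beta=e^{-N\beta(H-3\tau)}\pi_N^0$ is invariant at inverse temperature $\beta$, and $\mathsf M_0$ is the initial law. Regard the schedule as jumping up from $0$ at time $0$. At each jump $\beta\to\beta'$, let the path survive with probability $\exp(-N(\beta'-\beta)(H-3\tau)_+)$, and discard it otherwise.

By induction over the jumps, the sub-probability law of the survivors at time $t$ is at most $\mathsf M_{\beta(t)}$. The mass discarded at a jump is at most $(\mathsf M_\beta-\mathsf M_{\beta'})\{H>3\tau\}$. These terms telescope. By (2) and part (a), the total discarded mass is at most
$$\pi^0_N(H>3\tau)\le2e^{-N\tau/4}+e^{-N\kappa}.\tag{11}$$

*Crossing the barrier.* Let $T_*$ be the first time at which $\max(m_1,m_2)\ge2\tau$. Before $T_*$ we have $H\ge-4\tau$. So at each time, the law of the surviving paths that have not reached $T_*$ is at most $e^{7NB\tau}\pi_N^0$.

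Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $u=\chi(m_1/\tau)+\chi(m_2/\tau)$, and let $\mathcal G_t$ be the generator of (3). The output $f_\theta$ and its first two derivatives grow polynomially in $N+|\theta|$, and $d,B,1/\tau\le N$. Hence
$$|\mathcal G_tu|\le(N+|\theta|)^C\,\mathbf 1_E.$$
By Cauchy–Schwarz, $\int|\mathcal G_tu|\,d\pi^0_N\le N^Ce^{-N\kappa/2}$.

Apply Itô's formula to $u$, stopped at the earliest of $T=e^{N\kappa/4}$, the time $T_*$, and the time of discarding. We have $u\ge0$ everywhere and $u\ge1$ at $T_*$. Localization and Fatou's lemma give
$$\mathbb P(T_*\le T,\ \text{the path survives to }T_*)\le\mathbb Eu(\theta_0)+Te^{7NB\tau}N^Ce^{-N\kappa/2}\le4e^{-N\kappa}+N^Ce^{-N\kappa/8}.$$
Since $\kappa\ge\tau\ge N^{-1/16}$, this bound and (11) sum to at most $e^{-\sqrt N}$. On the remaining event $T_*>T$, so $\mathcal L\ge\|y\|^2-2m_2\ge\|y\|^2-\kappa$ up to time $T$. ∎

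### 6.2 The converse: phase correlation forces escape

In this subsection $\lambda=\mu$, and the hypotheses of Theorem 3.3 are in force. Polynomials may depend on $k,\phi,L$. We first show that useful neurons are available whenever the features below the last hidden layer are nearly lazy.

**Lemma 6.1 (Useful neurons).** *There are $\epsilon\ge\eta\ge1/\mathrm{poly}(d)$ and $1\le P\le\mathrm{poly}(d)$ such that, whenever $\operatorname{dist}(h,g_{L-2})\le\eta$,*
$$\gamma\big\{w:|\langle y,\phi(w\cdot h^+)\rangle|\ge2\epsilon\big\}\ge e^{-P}.$$

*Proof.* Put $g=g_{L-2}$ and $\epsilon=d^{-2k-2}$. Split $w\cdot g^+=p+v$ with $M=8k+12$. The smoothed activation $\tilde\phi$ is bounded, nonconstant and independent of $d$.

Let $p_0$ attain $\Gamma_k(y)$, with coefficients in $[0,2\pi]$. Then $\|p_0\|_\infty\le R:=d^{k+1}$. Apply Lemma 2.1 to $\tilde\phi$. The error is $O(d^{-k-1})$ and the total variation is $O(d^{k+1})$. So some $p_*=ap_0+b$, with polynomially bounded coefficients, satisfies
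$$|\langle y,\tilde\phi(p_*)\rangle|=\Omega(d^{-2k-1})\ge5\epsilon.$$

Since $L-2\ge1$, Lemma 4.1 and (5) show that each coefficient of $p$ has variance between $1/\mathrm{poly}(d)$ and $2$. There are polynomially many coefficients. Requiring each to lie in a short interval around the corresponding coefficient of $p_*$ gives
$$\mathbb P\big(\|\phi'\|_\infty\|p-p_*\|_\infty\le\epsilon\big)\ge4e^{-P}$$
for a polynomial $P$.

By (6) and (7), the variance of $\langle y,\phi(p+v)\rangle$ given $p$ is $O(d^{-4k-6})\le\epsilon^2/2$. Chebyshev's inequality now shows that $|\langle y,\phi(w\cdot g^+)\rangle|\ge3\epsilon$ with probability at least $2e^{-P}$.

By (1), replacing $g$ by $h$ changes this inner product by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2/\eta^2}$. This is at most $e^{-P}$ when $\eta$ is a small constant multiple of $\epsilon/\sqrt P$. ∎

*Proof of Theorem 3.3.* Let $Q_t$ be the law of $\theta_t$, and put
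$$S_t=\tfrac1N\mathrm{KL}(Q_t\|\pi_N^0),\qquad I_t=\tfrac1N\,\mathbb E_{Q_t}\Big|\nabla\log\frac{dQ_t}{d\pi}\Big|^2.$$
The entropy dissipation inequality $\mathrm{KL}(Q_T\|\pi)+N\int_0^TI_t\,dt\le\mathrm{KL}(Q_0\|\pi)$ reads
$$S_T-\beta\,\mathrm{adv}_N(T)+\int_0^TI_t\,dt\le-\beta\,\mathrm{adv}_N(0)\le\beta/N.$$
Since $\mathrm{adv}_N\le1$, it implies
$$\mathrm{adv}_N(t)\ge S_t/\beta-1/N,\qquad\int_0^\infty I_t\,dt\le2\beta.\tag{12}$$
Let $S_*$ be a small constant multiple of $\eta^2$, and assume $\beta\ge\sqrt{P+11}/\epsilon$. We claim that, for large $N$, any time $t>0$ with $S_t\le S_*$ has $I_t\ge e^{-C\beta^2}$.

*The actual law of one neuron.* Let $\xi=(w,\alpha_1)$ be the parameters of the first neuron in the last hidden layer, and let $\vartheta$ denote all other parameters. Write $z=\phi(w\cdot h^+_{L-2})$ and $f_\theta=f_-+\alpha_1z/N$. Define
$$\mathcal E=\{\vartheta:\operatorname{dist}(h_{L-2},g_{L-2})\le\eta,\ \|f_-\|\le\epsilon\}.$$
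Lemma 4.2 with $m=2^d$, together with (1), gives $\pi_N^0(\mathcal E^c)\le Ce^{-cN\eta^2}$ for large $N$. The entropy inequality
$$Q_t(\mathcal E^c)\le\frac{NS_t+\log2}{\log(1/\pi_N^0(\mathcal E^c))}$$
then gives $Q_t(\mathcal E)\ge0.9$.

The last-layer neurons are exchangeable under $Q_t$, and the prior is a product. So the law of $\alpha_1$ has relative entropy at most $S_*$ from a standard normal. Pinsker's inequality gives $Q_t(|\alpha_1|\ge2)\le0.1$, and the Donsker–Varadhan inequality with (1) gives $\mathbb E\alpha_1^2\le C$.

*Its equilibrium law.* Put $G(w)=2\beta\langle y-f_-,z\rangle$, so that
$$N\beta\mathcal L=N\beta\|f_--y\|^2-\alpha_1G(w)+\tfrac\beta N\alpha_1^2\|z\|^2.\tag{13}$$
Let $\nu_\vartheta\propto e^{\alpha_1G(w)}\gamma(d\xi)$. Under this law, $w$ has density proportional to $e^{G^2/2}$ relative to $\gamma$, and $\alpha_1=G(w)+Z$ with $Z$ an independent standard normal.

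On $\mathcal E$, Lemma 6.1 gives $\gamma(|G|\ge2\beta\epsilon)\ge e^{-P}$. Therefore
$$\nu_\vartheta(|G|\le4)\le e^{8+P-2\beta^2\epsilon^2}\le0.05,\qquad\text{and so}\qquad\nu_\vartheta(|\alpha_1|\ge2)\ge0.9.$$
Let $q_\vartheta$ be the conditional law of $\xi$ under $Q_t$. Comparing the probabilities of $\{|\alpha_1|\ge2\}$ yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{TV}(q_\vartheta,\nu_\vartheta)\big]\ge0.9^2-0.1>\tfrac12.\tag{14}$$

*The discrepancy dissipates entropy.* In every dimension, $\gamma$ satisfies the $L^1$ Poincaré inequality [Pis86]
$$\int\Big|u-\int u\,d\gamma\Big|\,d\gamma\le\sqrt{\pi/2}\int|\nabla u|\,d\gamma.$$
On $\mathcal E$ we have $|G|\le4\beta$ and $|\nabla G|\le C\beta$. Thus $\nu_\vartheta$ is obtained from $\gamma$ by a change of density within a factor $e^{8\beta^2}$, followed by the $C\beta$-Lipschitz map $(w,Z)\mapsto(w,G(w)+Z)$. It therefore satisfies the same inequality with a constant $K=e^{C\beta^2}$.

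Apply this to $u=dq_\vartheta/d\nu_\vartheta$ and use (14) to get
$$1\le K\,\mathbb E_{Q_t}\Big|\nabla_\xi\log\frac{dq_\vartheta}{d\nu_\vartheta}\Big|.$$
By (13), this gradient differs from $\nabla_\xi\log(dQ_t/d\pi)$ by at most $C\beta(1+\alpha_1^2)/N$. By exchangeability, the latter gradient has mean square at most $I_t$. Hence $1\le K(\sqrt{I_t}+C\beta/N)$, which proves the claim.

By (12), the times with $S_t\le S_*$ have total measure at most $2\beta e^{C\beta^2}$. At all other times, $\mathrm{adv}_N(t)\ge S_*/(2\beta)$ for large $N$. Enlarging $C$ and choosing $A$ large completes the proof. ∎

### 6.3 Assembly

*Proof of Theorem 3.1.* Theorem 3.3 gives (ii) ⇒ (i), with $\beta=d^A$ and $T=2e^{C\beta^2}$.

For (i) ⇒ (ii), take $a$ to be a positive integer. Put $A=3a$, $\kappa=d^{-A}$ and $B=d^a$. If $\Gamma_{24A}(y_d)\le d^{-24A}$ for some large $d$, then Theorem 3.2(b) applies. Since $\|y\|^2-\mathcal L\le1$, it bounds the limit in (i) by $\kappa<d^{-a}$ for every finite $T$. This is a contradiction.

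The equivalence of (ii) and (iii) is standard. A phase can be written with $|p|\le R=\mathrm{poly}(d)$, and then
$$e^{ip}=e^{-iR}+\int_{-R}^Rie^{it}\,\mathbf 1_{p\ge t}\,dt.$$
This gives (ii) ⇒ (iii). Conversely, a threshold function of $D$ monomials has integer weights of total size $W\le2^{O(D\log D)}$ [Mur71]. The sign function on $\mathbb Z/(2W+1)\mathbb Z$ has Fourier $\ell^1$ norm $O(\log W)$. So $\operatorname{sign}p$ is a combination of phases of the same degree with polynomial total weight. ∎

## 7 The generalized inner product

*Proof of Corollary 3.4.*

*Small phase correlation.* We recall the argument of [BNS92]. Let $\deg p<r$, and fix any unused bits. Apply Cauchy–Schwarz once for each column of the array. This bounds $|\mathbb E\,ye^{ip}|^{2^r}$ by the mean of a product of $2^r$ values of $ye^{ip}$, alternately conjugated. The factors are indexed by the choice of one of two independent copies of each column.

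Every monomial of $p$ misses some column, so the phase cancels. What remains is
$$\Big(\mathbb E(-1)^{\prod_j(u_j+u_j')}\Big)^{\lfloor d/r\rfloor}=(1-2^{1-r})^{\lfloor d/r\rfloor}.$$
Since $4^r\le\sqrt d$, we obtain $\Gamma_{r-1}(y)\le\exp(-c\sqrt d/\log d)$.

*A small network.* Let $t_i=\sum_ju_{ij}$ and $U=\sum_i\prod_ju_{ij}$. Then
$$U=\sum_i\frac1{r+1}\sum_{q=0}^r\cos\frac{2\pi q(t_i-r)}{r+1},\qquad y=\cos(\pi U),\qquad y=\sin(\pi y/2).$$
Use the first identity in the first hidden layer, the second in the next, and the third in any remaining layers. Discretizing the measure in Lemma 2.1 realizes each step to any inverse-polynomial accuracy, with polynomial width and weights. Choose the accuracies from the last layer backwards, so that each absorbs the Lipschitz constants of the later layers.

This gives a network of polynomial width $N_0$ and polynomial weights that is uniformly within $1/d$ of $y$. A ball of inverse-polynomial radius around it has prior mass $e^{-\mathrm{poly}(d)}$, so $s_{N_0}(y,\varepsilon/2)\le\mathrm{poly}(d)$.

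The conservation theorem of [VH26] states that a network of polynomial width and weights, with loss below $\varepsilon'$ by a fixed gap, forces $s_N(y,\varepsilon')\le\mathrm{poly}(d)$ for all large $N$. Apply it with $\varepsilon'=\varepsilon/2$, and let $s\ge d$ be a polynomial dominating both bounds.

*Part (a).* Put $\beta_0=2(s+1)/\varepsilon$. The partition function is at least $e^{-N(s+\beta\varepsilon/2)}$. Hence $\pi(\mathcal L>\varepsilon)\le e^{-N(\beta\varepsilon/2-s)}\le e^{-N}$, and the law of $\theta_t$ converges to $\pi$.

*Part (b).* Put $B=\beta$ and $\kappa=c_1/(\beta^2\log\beta)$, with $c_1$ small enough for Theorem 3.2(b). Let $A$ be the least integer with $d^{-A}\le\kappa$. The upper bound on $\beta$ ensures $24A<r$, so $\Gamma_{24A}(y)\le d^{-24A}$. Also $d^{24A}\le(d/\kappa)^{24}\le\beta^{100}$. The theorem therefore applies.

*Part (c).* By (2), conditioning the prior on $\mathcal L\le2$ changes it by $o(1)$ in total variation as $N\to\infty$. The conditioned prior has density at most $2e^{2N\beta}$ relative to $\pi$. If $C_{\rm P}$ is the Poincaré constant, it follows that
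$$\mathrm{TV}(Q_t,\pi)\le2e^{N\beta-t/C_{\rm P}}+o(1).$$
By (a) and (b), this distance is $1-o(1)$ at $t=e^{N\kappa/4}$. Hence $C_{\rm P}\ge e^{N\kappa/4}/(2N\beta)$ for large $N$. ∎

## 8 Discussion

**Two ends of the entropy curve.** Equilibrium learnability is decided by the value of $s_\infty(y,\varepsilon)$ at small $\varepsilon$. The obstruction to training comes from the shape of the same curve near $\varepsilon=\|y\|^2$. For the generalized inner product the total cost is polynomial, but the cost per unit of initial progress exceeds every polynomial.

**Relation to circuit complexity.** At depth $L$ the posterior has access to all polynomial-size networks of depth $L$. Infinite-width training can get started only through a threshold of monomials of bounded degree, whatever $L\ge3$ is. The untrained layers supply the monomials, and a single layer of specialized neurons supplies the threshold.

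**What remains open.** We have not characterized the targets that infinite-width training learns to small error. Features acquired early may open paths to further targets. The lower bound also leaves out inverse temperatures that are large compared with the sample size, where fitting the sampling noise may carry the network out of the well.
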